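# Reversibility without Critical Slowing Down: A Size-Independent Entropy Bound for the Ising Model in Dimensions $d\ge5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative sampler can be trained by asking that one step of a Markov chain, started from the generated law, look the same forwards and backwards in time. This idea is motivated by critical slowing down, yet near a phase transition so local a test might be expected to miss global errors. We prove that it does not. For the nearest-neighbour Ising model in every dimension $d\ge5$, up to and including the critical point, the relative entropy of any distribution to equilibrium is at most a constant times its violation of detailed balance per sweep, measured in total variation. The constant is independent of the volume and of the temperature. Consequently the critical Ising measure satisfies Harper's edge-isoperimetric inequality up to a constant, although its Poincaré and log-Sobolev inequalities degenerate. We also construct a generator whose layers are single spin flips gated by a classifier of the arrow of time. With sufficiently accurate classifiers it samples $n$ critical spins using $O(n\log n)$ layers. The proof combines a random-current inequality for vertex deletion with a localization process that both observes and reveals spins.

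***Keywords:*** Ising model; reversibility; critical slowing down; edge isoperimetry; stochastic localization

***Mathematics Subject Classification:*** 82B20; 60J10; 65C05

## 1 Introduction

Local Markov chains equilibrate slowly at a continuous phase transition. For the Ising model, the relaxation time of the Metropolis chain, counted in sweeps, is at least of the order of the susceptibility, which diverges at the critical point. Avoiding this cost is a main reason for building neural samplers [23, 28].

Li, Wang and Zhang [20] proposed to train such a sampler through time reversal. Draw $X$ from the generated law $\mu$, and obtain $X'$ by one step of a kernel $P$ in detailed balance with the target $\pi$. Training then makes $(X,X')$ and $(X',X)$ agree in law. They compare these laws by a Maximum Mean Discrepancy (MMD), and suggest a learned discriminator as an alternative [20, Remark 3.1]. With discriminators valued in $[0,1]$, the latter loss is

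$$
\mathcal R(\mu)=\big\|\mathrm{Law}(X,X')-\mathrm{Law}(X',X)\big\|_{\rm TV}.
$$

Their convergence theorem is qualitative, and their Ising experiment has nine spins. The motivating question therefore remains: does a reversibility loss inherit the critical slowing down of the chain that defines it?

Existing inequalities do not decide this. Bauerschmidt and Dagallier [6] proved a log-Sobolev inequality whose constant is bounded for each $\beta<\beta_c$, and polynomial in the volume at $\beta_c$ when $d\ge5$. Recent isoperimetric inequalities for Ising measures assume a log-Sobolev inequality or a weak-dependence condition [10, 19]. Any argument that passes through a Poincaré or log-Sobolev constant loses at least a factor of the susceptibility.

In this paper we remove that factor. For $n$ spins in dimension $d\ge5$, the single-spin Metropolis kernel, and every $\beta\le\beta_c$, we prove

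$$
\mathrm{KL}(\mu\,\|\,\pi)\le C\,n\,\mathcal R(\mu)\qquad\text{for every }\mu. \tag{1.1}
$$

The factor $n$ converts one step into one sweep and is needed even for independent spins. The results are as follows.

- **A size-independent certificate.** The constant in (1.1) depends only on $d$ and on a bound for the external field. All finite domains, with free or fixed boundary conditions, are covered (Theorem 4.1).
- **Isoperimetry at criticality.** Harper's inequality [17] holds for the critical measure up to a constant. The conductance of the Metropolis chain has the same order as at infinite temperature (Corollary 4.1).
- **A generator with logarithmically many sweeps.** Using the discriminator to veto moves gives geometric convergence at a size-independent rate per sweep (Theorem 4.2). This bounds the depth of the generator, not the cost of fitting its discriminators.
- **Necessity of the setting.** The bound fails if reversibility is replaced by stationarity, if total variation is replaced by an MMD with a bounded kernel, or if $\beta>\beta_c$ (Proposition 4.1).

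Our proof uses localization [9, 13] together with the inequality of Ding, Song and Sun [11], a combination taken from [6]. Three further steps make it uniform at $\beta_c$. We propagate covariances in $\ell^1$, and absorb large shifts of the magnetization into the entropy; this tolerates growth like $t^{-\kappa}$ for any $\kappa<3/2$. We then show that revealing random spins achieves any $\kappa$ above the critical bubble diagram $B$. Finally, we check that $B<3/2$ for all $d\ge5$.

Section 2 collects definitions and known inequalities, and Section 3 describes the generator. Section 4 proves the main results. The bound on $B$ is established in Section 5, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Time Reversal and the Reversibility Defect

Let $\pi>0$ be a probability measure on a finite set $\Omega$. Let $P$ be a Markov kernel for which $Q(x,y)=\pi(x)P(x,y)$ is symmetric.

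**Definition 2.1.** Let $X\sim\mu=f\pi$ and $X'\sim P(X,\cdot)$. The *advantage* of $\psi:\Omega^2\to[0,1]$ is

$$
\mathcal A_\mu(\psi)=\mathbb E\big[\psi(X,X')-\psi(X',X)\big]=\sum_{x,y}Q(x,y)\psi(x,y)\big(f(x)-f(y)\big).
$$

The *reversibility defect* of $\mu$ is

$$
\mathcal R(\mu)=\max_\psi\mathcal A_\mu(\psi)=\sum_{x,y}Q(x,y)\big(f(x)-f(y)\big)_+ .
$$

We write $\mathrm{Ent}_\pi f=\pi(f\log f)-\pi(f)\log\pi(f)$, so that $\mathrm{KL}(\mu\|\pi)=\mathrm{Ent}_\pi f$.

### 2.2 The Ising Model

Let $\Lambda\subset\mathbb Z^d$ be finite, $n=|\Lambda|$ and $\Omega=\{\pm1\}^\Lambda$. Let $\sigma^i$ denote $\sigma$ with spin $i$ flipped. The target and its Metropolis kernel are

$$
\pi(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\subset\Lambda,\ i\sim j}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big),\qquad P(\sigma,\sigma^i)=\frac1n\min\Big\{1,\frac{\pi(\sigma^i)}{\pi(\sigma)}\Big\},
$$

with the remaining mass of $P$ on the diagonal. We assume $\|h\|_\infty\le H$. A fixed boundary condition is an extra field of size at most $2d\beta$. Put

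$$
D_if(\sigma)=|f(\sigma^i)-f(\sigma)|,\qquad \mathcal I(f)=\sum_i\pi(D_if).
$$

Since $nP(\sigma,\sigma^i)\ge e^{-4d\beta-2H}$, for $\mu=f\pi$ we have

$$
\mathcal I(f)\le 2e^{4d\beta+2H}\,n\,\mathcal R(\mu). \tag{2.1}
$$

For $U\subset\mathbb Z^d$, let $G_U(i,j)=G_{\beta,U}(i,j)$ be the two-point function in zero field with free boundary conditions. It is defined by an increasing limit if $U$ is infinite, and is zero unless $i,j\in U$. The susceptibility and the critical bubble diagram are

$$
\chi(\beta)=\sum_jG_{\beta,\mathbb Z^d}(0,j),\qquad B=\sum_jG_{\beta_c,\mathbb Z^d}(0,j)^2 .
$$

### 2.3 Correlation Inequalities

We use the Griffiths and FKG inequalities freely, together with the following results.

**The Ding–Song–Sun inequality** [11, Theorem 1.1]. Let $m_j(g)$ be the mean of $\sigma_j$ in the Ising model on a finite set $U$ with field $g$. For $g\in\mathbb R^U$ and $a\in[0,\infty]^U$,

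$$
m_j(g+a)-m_j(g-a)\le2m_j(a). \tag{2.2}
$$

Take $a$ infinite at $k$ and zero elsewhere. Together with FKG this gives, in every field,

$$
0\le\mathrm{Cov}(\sigma_j,\sigma_k)\le\frac{\mathrm{Cov}(\sigma_j,\sigma_k)}{\mathrm{Var}(\sigma_k)}\le G_U(j,k). \tag{2.3}
$$

**The Simon–Lieb inequality** [21, 27], in the edge form of [12]. If $k\in U\subset V$ and $z\in V\setminus U$, with $V$ finite, then

$$
G_V(k,z)\le\beta\sum_{u\in U,\ v\in V\setminus U,\ u\sim v}G_U(k,u)\,G_V(v,z). \tag{2.4}
$$

At $\beta_c$, every finite $U\ni k$ satisfies [12]

$$
\beta_c\sum_{u\in U,\ v\notin U,\ u\sim v}G_U(k,u)\ge1. \tag{2.5}
$$

**Mean-field bounds** [1, 4]. Let $M(s)$ be the infinite-volume magnetization at $\beta_c$ in the uniform field $s>0$. For $d\ge5$ and $\beta<\beta_c$,

$$
\chi(\beta)\le\frac{C_d}{\beta_c-\beta},\qquad M(s)\le C_d\,s^{1/3}. \tag{2.6}
$$

**Random currents** [1]. A current on a finite set $U$ assigns an integer $\mathbf n_e\ge0$ to each edge inside $U$. Its weight is $\prod_e\beta^{\mathbf n_e}/\mathbf n_e!$, and its sources are the vertices of odd total degree. Write $[x,y]=\{x\}\triangle\{y\}$, and let $Z_U$ be the total weight of sourceless currents. Then $Z_U$ is $2^{-|U|}$ times the zero-field partition function, and the currents with sources $[x,y]$ have total weight $Z_UG_U(x,y)$.

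The weight of a pair of currents is the product of their weights. Connections and clusters of a pair refer to the edges where $\mathbf n_1+\mathbf n_2>0$.

We need the following case of the switching lemma [3, Lemma 2.2]. Let $x,y\in U'\subset U$, and consider pairs with $\mathbf n_1$ on $U$ and $\mathbf n_2$ on $U'$. The pairs with sources $(A,[x,y])$ have the same total weight as the pairs with sources $(A\triangle[x,y],\emptyset)$ in which $x$ and $y$ are connected inside $U'$.

## 3 Generative Framework Based on the Arrow of Time

This section applies to any finite reversible chain. The generator is a sequence of layers, and in each layer one function serves both as discriminator and as acceptance rule.

### 3.1 Gated Transitions

A *gate* is a function $\psi:\Omega^2\to[0,1]$. The layer $P_\psi$ proposes $y\sim P(x,\cdot)$ and moves there with probability $\psi(x,y)/2$; otherwise it stays at $x$. It accesses the target only through $P$. A gate that detects the arrow of time for its own output law lowers the entropy *linearly* in the defect.

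**Lemma 3.1.** *If $\nu=\mu P_\psi$, then*

$$
\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\nu\|\pi)\ge\mathcal A_\nu(\psi)-\tfrac58\mathcal R(\nu).
$$

*Proof.* Let $g=\nu/\pi$, and note that $\mu\le2\nu$. Define

$$
\alpha_\pm=\sum_{x,y}Q(x,y)\psi(x,y)\big(g(x)-g(y)\big)_\pm,\qquad a_\pm(x)=\frac12\sum_yP(x,y)\psi(x,y)\Big(1-\frac{g(y)}{g(x)}\Big)_\pm,
$$

with $a_\pm(x)=0$ if $g(x)=0$. Then $0\le a_+\le\frac12$, $2\nu(a_+)=\alpha_+$ and $2\nu(a_-)\le\alpha_-$. Using $\log r\ge1-1/r$,

$$
\begin{aligned}
\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\nu\|\pi)&=\mathrm{KL}(\mu\|\nu)+\sum_{x,y}\mu(x)P_\psi(x,y)\log\frac{g(x)}{g(y)}\\
&\ge\mathrm{KL}(\mu\|\nu)+\mu(a_+)-\mu(a_-).
\end{aligned}
$$

The variational formula for relative entropy gives

$$
\mathrm{KL}(\mu\|\nu)+\mu(a_+)\ge-\log\nu(e^{-a_+})\ge\nu(1-e^{-a_+})\ge\tfrac34\nu(a_+).
$$

Also $\mu(a_-)\le2\nu(a_-)\le\alpha_-$. The decrease is therefore at least $\frac38\alpha_+-\alpha_-=\mathcal A_\nu(\psi)-\frac58\alpha_+$, and $\alpha_+\le\mathcal R(\nu)$. ∎

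### 3.2 Stop-Gradient Training

To fit a gate, we ascend $\mathcal A_\nu(\psi)$ while treating the output law $\nu=\mu P_\psi$ as frozen. With step size $s$, the update is

$$
\psi\leftarrow\mathrm{clip}_{[0,1]}(\psi+s\,\hat g),\qquad \hat g(x,y)=\nu(x)P(x,y)-\nu(y)P(y,x). \tag{3.1}
$$

Sampled pairs $(X,X')$ give an unbiased estimate of $\hat g$. We analyze the exact update.

**Proposition 3.1.** *For every $\mu$ there is a gate with $\mathcal A_\nu(\psi)=\mathcal R(\nu)$, where $\nu=\mu P_\psi$. If $\mu>0$ and $s$ is small enough, then (3.1) converges to such a gate from every initialization.*

*Proof.* The function $E(\psi)=\sum_x\nu(x)^2/\pi(x)$ is a convex quadratic, because $\nu$ is affine in $\psi$. With $f=\mu/\pi$,

$$
\frac{\partial E}{\partial\psi(x,y)}=-f(x)\,\hat g(x,y).
$$

Consider a minimizer over all gates and a state with $f(x)>0$. Then $\psi(x,y)=1$ if $\hat g(x,y)>0$, and $\psi(x,y)=0$ if $\hat g(x,y)<0$. When $f(x)=0$ we may impose this rule without changing $\nu$. The resulting gate maximizes $\mathcal A_\nu(\psi')=\sum\psi'\hat g$ over $\psi'$.

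If $f>0$, then (3.1) is projected gradient descent on $E$ for the inner product $\sum f(x)\psi(x,y)\psi'(x,y)$. For small $s$ it therefore converges to a minimizer. ∎

### 3.3 Training Algorithm

**Algorithm 1.** *Input:* a base law $\mu_0$, a tolerance $\eta\ge0$ and a depth $N$.

For $\ell=1,\dots,N$, keep the earlier layers fixed and fit a gate $\psi_\ell$ such that $\mu_\ell=\mu_{\ell-1}P_{\psi_\ell}$ satisfies

$$
\mathcal A_{\mu_\ell}(\psi_\ell)\ge\tfrac34\mathcal R(\mu_\ell)-\eta. \tag{3.2}
$$

*Output:* the generator that draws from $\mu_0$ and applies $P_{\psi_1},\dots,P_{\psi_N}$.

By Proposition 3.1, condition (3.2) can always be met, even with $\eta=0$.

**Remark 3.1.** A layer resembles an implicit step of the total variation flow on a graph [22]. Chen, Lovász and Pak [8] showed, using multicommodity flows, that lifted chains can mix in a time governed by the inverse conductance.

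## 4 Theoretical Analysis

Throughout this section $d\ge5$, and $\beta\le\beta_c$ unless stated otherwise. The constants $c,C>0$ depend only on $d$ and $H$. We use the bound $B<3/2$, which is proved independently in Section 5.

### 4.1 Deleting a Vertex

Let $V$ be finite, $G=G_V$, and $\Delta_v(k,j)=G_V(k,j)-G_{V\setminus v}(k,j)\ge0$. The first two steps of the next proof follow the method of Aizenman and Graham [5]; see also [2]. The third converts their edge sum into the effect of deleting a vertex, with no loss in the constant.

**Lemma 4.1.** *For all $k,j,z\in V$,*

$$
\Delta_z(k,j)\le G(k,z)G(z,j)\le\sum_{v\in V}G(z,v)^2\,\Delta_v(k,j). \tag{4.1}
$$

*Proof.* The left inequality is an equality if $z\in\{k,j\}$. Otherwise, the covariance of $\sigma_k$ and $\sigma_j$ given $\sigma_z=1$ equals $G(k,j)-G(k,z)G(z,j)$. By (2.3) it is at most $G_{V\setminus z}(k,j)$, as required.

For the right inequality, the term $v=z$ suffices if $z\in\{k,j\}$, and the term $v=k$ suffices if $k=j$. So let $k,j,z$ be distinct.

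For $A\ni k,u$, let $\omega_u(A)$ be the weight of the pairs of currents on $A$ that have sources $([k,u],\emptyset)$ and connect all of $A$. For $v\ne k$ put

$$
T_v=\beta\sum_{u\sim v}\ \sum_{A\subset V:\ k,u\in A}\omega_u(A)\Big(\frac{Z_{V\setminus A}}{Z_V}\Big)^2G_{V\setminus A}(v,j).
$$

Only sets $A$ avoiding $v$ and $j$ contribute.

*Step 1.* Let $\mathsf M$ be the measure that gives each pair of currents on $V$ with sources $([z,j],\emptyset)$ its weight divided by $Z_V^2$. Its total mass is $G(z,j)$. Let $\mathcal C$ be the cluster of $z$, which contains $j$. By switching, $\mathsf M(k\in\mathcal C)=G(z,k)G(k,j)$.

Integrate the constant $G(k,z)$ against $\mathsf M$. On the event $k\notin\mathcal C$, bound it by (2.4) with $U=V\setminus\mathcal C$. This gives

$$
G(k,z)G(z,j)\le G(z,k)^2G(k,j)+\sum_{v\ne k}G(z,v)\,\beta\sum_{u\sim v}\mathsf M\big[\mathbf 1_{v\in\mathcal C}\,G_{V\setminus\mathcal C}(k,u)\big]. \tag{4.2}
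$$

*Step 2.* Given $\mathcal C$, the currents outside $\mathcal C$ are unconstrained sourceless currents on $V\setminus\mathcal C$. Multiplying by $G_{V\setminus\mathcal C}(k,u)$ inserts the sources $[k,u]$ into the first of them. Hence the last integral in (4.2) is $Z_V^{-2}$ times the weight of the pairs with sources $([z,j]\triangle[k,u],\emptyset)$ in which $z,j,v$ lie in one cluster and $k,u$ lie in another.

Decompose this weight according to the cluster $A$ of $k$, and apply switching in $V\setminus A$. We obtain

$$
\mathsf M\big[\mathbf 1_{v\in\mathcal C}\,G_{V\setminus\mathcal C}(k,u)\big]=\sum_{A\ni k,u}\omega_u(A)\Big(\frac{Z_{V\setminus A}}{Z_V}\Big)^2G_{V\setminus A}(z,v)\,G_{V\setminus A}(v,j).
$$

Since $G_{V\setminus A}(z,v)\le G(z,v)$ and $\Delta_k(k,j)=G(k,j)$, inequality (4.2) yields

$$
G(k,z)G(z,j)\le G(z,k)^2\Delta_k(k,j)+\sum_{v\neq k}G(z,v)^2\,T_v .
$$

*Step 3.* It remains to show that $T_v\le\Delta_v(k,j)$. Consider pairs with $\mathbf n_1$ on $V$, $\mathbf n_2$ on $V\setminus v$, and sources $([k,j],\emptyset)$. By switching, $Z_VZ_{V\setminus v}\Delta_v(k,j)$ is the weight of those pairs for which the cluster $A$ of $k$ inside $V\setminus v$ does not contain $j$. This also holds trivially when $v=j$.

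Keep only the pairs in which $\mathbf n_1$ equals one on a single edge $uv$ between $A$ and $v$, and vanishes on the other such edges. Then $\mathbf n_1$ has sources $[k,u]$ in $A$ and sources $[v,j]$ in $V\setminus A$. Different choices of $(A,u)$ give disjoint sets of pairs, so

$$
\Delta_v(k,j)\ge\beta\sum_{u\sim v}\sum_{A\ni k,u}\omega_u(A)\,\frac{Z_{V\setminus A}}{Z_V}\,\frac{Z_{V\setminus(A\cup v)}}{Z_{V\setminus v}}\,G_{V\setminus A}(v,j).
$$

For $U\ni v$, the ratio $Z_U/Z_{U\setminus v}$ is the mean of $\cosh(\beta\sum_{u\in U,\,u\sim v}\sigma_u)$ in the zero-field model on $U\setminus v$. By the Griffiths inequalities it increases with $U$. Therefore $Z_{V\setminus(A\cup v)}/Z_{V\setminus v}\ge Z_{V\setminus A}/Z_V$, and the right side above is at least $T_v$. ∎

Now give the sites of $\mathbb Z^d$ independent exponential clocks $\tau_i$ of rate one, and let $S_t=\{i:\tau_i\le t\}$.

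**Lemma 4.2.** *Let $\beta<\beta_c$, $t>0$, and $\chi_t(k)=\sum_jG_{\beta,\mathbb Z^d\setminus S_t}(j,k)$. Then $\mathbb E\chi_t(k)\le B/t$, and for $r>0$,*

$$
\mathbb P\Big(\chi_t(k)>\frac Bt+r\Big)\le\exp\Big(-\frac{r^2}{2tB\chi(\beta)^2}\Big).
$$

*Proof.* Let $V$ be a box, and put $\Xi(U)=\sum_{j,k}G_U(j,k)$ for $U\subset V$. Apply the right inequality of (4.1) in $U$ and sum over $k,j,z$. With Cauchy–Schwarz this gives

$$
\frac{\Xi(U)^2}{|V|}\le\sum_z\Big(\sum_jG_U(z,j)\Big)^2\le B\sum_{v\in U}\big(\Xi(U)-\Xi(U\setminus v)\big).
$$

Each remaining site is deleted at rate one. By Jensen's inequality, $y(t)=\mathbb E\,\Xi(V\setminus S_t)/|V|$ therefore satisfies $y'\le-y^2/B$. Hence $y(t)\le B/t$.

For fixed $R$, monotonicity and translation invariance give

$$
y(t)\ge(1-o(1))\,\mathbb E\sum_jG_{[-R,R]^d\setminus S_t}(0,j)\qquad\text{as }V\uparrow\mathbb Z^d .
$$

Letting $R\to\infty$ proves the bound on the mean.

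By the left inequality of (4.1), deleting one more site $z$ lowers $\chi_t(k)$ by an amount in $[0,c_z]$, where $c_z=G_{\beta,\mathbb Z^d}(k,z)\chi(\beta)$. Note that $\sum_zc_z^2\le B\chi(\beta)^2$.

Reveal the variables $\zeta_z=\mathbf 1_{z\in S_t}$ one at a time. They have mean $p\le t$. The Doob martingale of the bounded variable $\chi_t(k)$ has increments $-d_z(\zeta_z-p)$, with predictable $d_z\in[0,c_z]$. For $x\ge0$,

$$
\mathbb E\,e^{-x(\zeta_z-p)}\le\exp\big(p(e^{-x}-1+x)\big)\le e^{tx^2/2}.
$$

Thus $\mathbb E\exp\big(\theta(\chi_t(k)-\mathbb E\chi_t(k))\big)\le\exp(\theta^2tB\chi(\beta)^2/2)$ for $\theta\ge0$. Chernoff's bound completes the proof. ∎

### 4.2 The Entropy Cost of Moving the Magnetization

The usual quadratic bound on the shift of the mean degenerates at $\beta_c$. A quartic bound survives.

**Lemma 4.3.** *Let $\rho$ be the Ising measure on a finite set $U\subset\mathbb Z^d$, with $\beta\le\beta_c$ and an arbitrary field $g\in\mathbb R^U$. For every probability measure $\nu$,*

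$$
\sum_j|\nu(\sigma_j)-\rho(\sigma_j)|^4\le C\,\mathrm{KL}(\nu\|\rho).
$$

*Proof.* Let $\Phi(a)$ be the logarithm of the mean of $e^{\langle a,\sigma\rangle}$ in zero field, so that $\nabla\Phi=m$. For $a\ge0$, differentiate along the path $s\mapsto a\wedge s$. The Griffiths inequalities and (2.6) give

$$
\Phi(a)=\int_0^\infty\sum_{j:\,a_j>s}m_j(a\wedge s)\,ds\le\sum_j\int_0^{a_j}M(s)\,ds\le C\sum_ja_j^{4/3}.
$$

Let $u\in\mathbb R^U$, and write $|u|=(|u_j|)_j$. By FKG, both $m_j(g+su)$ and $m_j(g)$ lie between $m_j(g-s|u|)$ and $m_j(g+s|u|)$. By (2.2) they differ by at most $2m_j(s|u|)$. Consequently

$$
\log\rho\big(e^{\langle u,\sigma-m(g)\rangle}\big)=\int_0^1\langle u,m(g+su)-m(g)\rangle\,ds\le2\Phi(|u|)\le C\sum_j|u_j|^{4/3}.
$$

Put $\delta_j=\nu(\sigma_j)-\rho(\sigma_j)$ and $u_j=\theta\delta_j^3$. The variational formula gives $\mathrm{KL}(\nu\|\rho)\ge(\theta-C\theta^{4/3})\sum_j\delta_j^4$. Now choose $\theta>0$ small. ∎

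### 4.3 Localization by Observing and Revealing Spins

Fix $\kappa\in(B,3/2)$. Then fix $\varepsilon>0$ such that

$$
(1+\gamma)(B+\varepsilon)\le\kappa,\qquad\text{where }\gamma=4d\beta_c\varepsilon .
$$

Let $\mathsf A$ be the adjacency matrix of $\Lambda$, and set

$$
\Gamma=\varepsilon\beta\,(2d\,\mathrm{Id}+\mathsf A),\qquad T=1/\varepsilon,\qquad\beta_t=\beta(1-\varepsilon t).
$$

The matrix $\Gamma$ is positive semidefinite. Its entries are nonnegative and its row sums are at most $\gamma$. By (2.6), uniformly in $\beta\le\beta_c$,

$$
\chi(\beta_t)\le C/t\qquad(0<t\le T). \tag{4.3}
$$

Take $\sigma\sim\pi$, a standard Brownian motion $W$ in $\mathbb R^\Lambda$, and the clocks $(\tau_i)$, all independent. Put $Y_t=t\,\Gamma^{1/2}\sigma+W_t$. Let $\mathcal F_t$ be generated by $Y_s$, $S_s$ and the spins in $S_s\cap\Lambda$, for $s\le t$.

Let $\pi_t$ be the law of $\sigma$ given $\mathcal F_t$, and write $\mathrm{Cov}_t$ and $\mathrm{Var}_t$ for its covariance and variance. By Bayes' formula,

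$$
\pi_t(x)\propto\pi(x)\exp\Big(\langle\Gamma^{1/2}Y_t,x\rangle-\frac t2\langle x,\Gamma x\rangle\Big)\mathbf 1\{x=\sigma\text{ on }S_t\cap\Lambda\}.
$$

Thus $\pi_t$ is an Ising measure on $\Lambda\setminus S_t$ at inverse temperature $\beta_t$. Its field at $k$ differs from $(\Gamma^{1/2}Y_t)_k$ by at most $C$. In particular, $\pi_T$ is a product measure.

For each function $g$ on $\Omega$, the bounded martingale $\pi_t(g)$ obeys the filtering equation

$$
d\pi_t(g)=\big\langle\Gamma^{1/2}\mathrm{Cov}_t(g,\sigma),d\widehat W_t\big\rangle+\sum_{k\in\Lambda}\frac{\mathrm{Cov}_{t-}(g,\sigma_k)}{\mathrm{Var}_{t-}(\sigma_k)}\big(\sigma_k-\pi_{t-}(\sigma_k)\big)\,d\mathbf 1_{\tau_k\le t}.
$$

Here $\widehat W_t=Y_t-\int_0^t\Gamma^{1/2}\pi_s(\sigma)\,ds$ is an $\mathcal F_t$-Brownian motion. The first term comes from Itô's formula. The second is conditioning on $\sigma_k$, since every function of one spin is affine.

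An unrevealed spin is revealed at rate one, with its value distributed according to $\pi_{t-}$. The predictable covariation is therefore

$$
d\langle\pi_\cdot(g),\pi_\cdot(g')\rangle_t=\big\langle\mathrm{Cov}_t(g,\sigma),K_t\,\mathrm{Cov}_t(g',\sigma)\big\rangle\,dt,\qquad K_t=\Gamma+\mathrm{diag}\Big(\frac{\mathbf 1_{k\notin S_t}}{\mathrm{Var}_t(\sigma_k)}\Big), \tag{4.4}
$$

where the diagonal term is zero at revealed sites.

Define matrices indexed by $\Lambda$, depending only on the clocks, by

$$
G_s(j,k)=G_{\beta_s,\mathbb Z^d\setminus S_s}(j,k),\qquad N_s=G_s(\mathrm{Id}+\Gamma),
$$

$$
\partial_s\Pi_{t,s}=\Pi_{t,s}N_s,\qquad\Pi_{t,t}=\mathrm{Id}.
$$

**Lemma 4.4.** *Let $f:\Omega\to\mathbb R$ and $J_t=\mathrm{Cov}_t(f,\sigma)$. For $0<t\le T$ and $k\in\Lambda$,*

$$
|J_t(k)|\le\mathbb E\Big[\sum_i\Pi_{t,T}(k,i)\,D_if(\sigma)\ \Big|\ \mathcal F_t\Big].
$$

*Proof.* Let $\Sigma_s$ be the covariance matrix of $\pi_s$. Since $J_s=\pi_s(f\sigma)-\pi_s(f)\pi_s(\sigma)$, formula (4.4) shows that $J_s+\int_0^s\Sigma_rK_rJ_r\,dr$ is a martingale. By (2.3), $0\le\Sigma_sK_s\le N_s$ entrywise.

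Solve $\partial_s\widetilde\Pi_s=\widetilde\Pi_s\Sigma_sK_s$ with $\widetilde\Pi_t=\mathrm{Id}$. Then $\widetilde\Pi_sJ_s$ is a bounded martingale, so $J_t=\mathbb E[\widetilde\Pi_TJ_T\mid\mathcal F_t]$. Comparing the series of iterated integrals gives $0\le\widetilde\Pi_T\le\Pi_{t,T}$ entrywise.

Since $\pi_T$ is a product measure, $|J_T(i)|\le\pi_T(D_if)=\mathbb E[D_if(\sigma)\mid\mathcal F_T]$. The matrix $\Pi_{t,T}$ is $\mathcal F_T$-measurable, and the claim follows. ∎

Both kinds of observation enter the next estimate. The revealed spins give the exponent $\kappa$. The Gaussian observation gives the deterministic bound (4.3), which controls the rare regions where few spins have been revealed.

**Lemma 4.5.** *For $0<t\le T$ and $i\in\Lambda$,* $\ \mathbb E\sum_k\Pi_{t,T}(k,i)\le Ct^{-\kappa}$.

*Proof.* Let $w_s(i)$ and $a_s(i)$ be the sums of column $i$ of $\Pi_{t,s}$ and of $N_s$. Then

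$$
w_t\equiv1,\qquad\partial_sw_s(i)=\sum_jw_s(j)N_s(j,i).
$$

We have $N_s\le N_s^0$ entrywise, where $N_s^0$ is the deterministic matrix obtained by replacing $S_s$ with the empty set. By (4.3), its column sums are at most $C_1/s$.

With $\chi_s$ evaluated at inverse temperature $\beta_s$, we also have $a_s(i)\le(1+\gamma)\max_{|l-i|_1\le1}\chi_s(l)$. Lemma 4.2 with $r=\varepsilon/s$, together with (4.3), gives

$$
\mathbb P\big(a_s(i)>\kappa/s\big)\le(2d+1)e^{-c/s},\qquad\text{hence}\qquad\mathbb E\big(a_s(i)-\kappa/s\big)_+\le\frac Cs\,e^{-c/s}.
$$

The excess $e_s(i)=\big(w_s(i)-(s/t)^\kappa\big)_+$ is absolutely continuous in $s$ and vanishes at $s=t$. For almost every $s$,

$$
\partial_se_s(i)\le\sum_je_s(j)N_s^0(j,i)+(s/t)^\kappa\big(a_s(i)-\kappa/s\big)_+ .
$$

Integrate, take expectations, and maximize over $i$. Gronwall's inequality gives

$$
\max_i\mathbb E\,e_T(i)\le\int_t^T\Big(\frac Ts\Big)^{C_1}\Big(\frac st\Big)^\kappa\,\frac Cs\,e^{-c/s}\,ds\le Ct^{-\kappa}.
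$$

Since $w_T(i)\le(T/t)^\kappa+e_T(i)$, the lemma follows. ∎

### 4.4 The Entropy Bound and Its Consequences

**Theorem 4.1.** *Let $d\ge5$ and $H\ge0$. There is a constant $C_*=C_*(d,H)$ with the following property. For every finite $\Lambda\subset\mathbb Z^d$, every $0\le\beta\le\beta_c$, every field with $\|h\|_\infty\le H$, and every probability measure $\mu$ on $\{\pm1\}^\Lambda$,*

$$
\mathrm{KL}(\mu\|\pi)\le C_*\,n\,\mathcal R(\mu).
$$

*Proof.* By (2.1), it suffices to prove $\mathrm{Ent}_\pi f\le C\,\mathcal I(f)$. By continuity we may assume $f>0$. Let $F_t=\pi_t(f)$ and $\phi(x)=x\log x$. For every $t$,

$$
\mathrm{Ent}_\pi f=\mathbb E\,\mathrm{Ent}_{\pi_t}f+\big(\mathbb E\phi(F_t)-\phi(F_0)\big), \tag{4.5}
$$

and both terms are nonnegative.

*Step 1: the final time.* A nonnegative function $g$ on two points is a nonnegative constant plus $|g(1)-g(-1)|$ times an indicator. Entropy is convex and homogeneous, hence subadditive, and $p\log(1/p)\le1$. So $\mathrm{Ent}\,g\le|g(1)-g(-1)|$ under any two-point law.

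Tensorization of entropy for the product measure $\pi_T$ now gives

$$
\mathbb E\,\mathrm{Ent}_{\pi_T}f\le\mathbb E\sum_i\pi_T(D_if)=\mathcal I(f). \tag{4.6}
$$

*Step 2: the entropy along the path.* Put $\rho_k=C\exp\big(2|(\Gamma^{1/2}Y_t)_k|\big)$, which is $\mathcal F_t$-measurable. For $k\notin S_t$, conditioning on the other spins shows that

$$
\mathrm{Var}_t(\sigma_k)\ge\cosh^{-2}\big(C+|(\Gamma^{1/2}Y_t)_k|\big).
$$

If the constant in $\rho_k$ is large enough, it follows that $K_t\preceq\mathrm{diag}(\rho_k)$ as quadratic forms.

Let $\delta_k=J_t(k)/F_t$. This is the difference between the means of $\sigma_k$ under $f\pi_t/F_t$ and under $\pi_t$. Apply Itô's formula to $\phi(F_t)$, and bound the jumps using $\phi(y)-\phi(x)-\phi'(x)(y-x)\le(y-x)^2/x$. By (4.4),

$$
\mathbb E\phi(F_T)-\phi(F_0)\le\int_0^T\mathbb E\,\frac{\langle J_t,K_tJ_t\rangle}{F_t}\,dt\le\int_0^T\mathbb E\Big[F_t\sum_k\rho_k\delta_k^2\Big]dt. \tag{4.7}
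$$

*Step 3: large and small shifts.* For any $\lambda>0$, distinguishing whether $\delta_k^2\ge\rho_k/\lambda$ gives

$$
\rho_k\delta_k^2\le\lambda\,\delta_k^4+\lambda^{-1/2}\rho_k^{3/2}|\delta_k|. \tag{4.8}
$$

For the first term, Lemma 4.3 and (4.5) give

$$
\mathbb E\Big[F_t\sum_k\delta_k^4\Big]\le C\,\mathbb E\,\mathrm{Ent}_{\pi_t}f\le C\,\mathrm{Ent}_\pi f. \tag{4.9}
$$

For the second term, apply Lemma 4.4 and then the bound $\rho_k^{3/2}\le C\exp(3|(\Gamma^{1/2}W_t)_k|)$. This bound holds because $t\|\Gamma\sigma\|_\infty\le\gamma T$. We obtain

$$
\begin{aligned}
\mathbb E\Big[F_t\sum_k\rho_k^{3/2}|\delta_k|\Big]&\le C\sum_{k,i}\mathbb E\Big[e^{3|(\Gamma^{1/2}W_t)_k|}\,\Pi_{t,T}(k,i)\,D_if(\sigma)\Big]\\
&\le Ct^{-\kappa}\,\mathcal I(f).
\end{aligned} \tag{4.10}
$$

In the last step, the three factors are independent, being functions of $W$, of the clocks and of $\sigma$ respectively. The Gaussian variable has variance at most $\gamma T$, and Lemma 4.5 bounds the sum over $k$.

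*Step 4: absorption.* Since $\kappa<3/2$, we can fix $\alpha\in(2\kappa-2,1)$. Take $\lambda=\lambda_0t^{-\alpha}$ in (4.8). Combining (4.5)–(4.10),

$$
\mathrm{Ent}_\pi f\le\mathcal I(f)+C\lambda_0\,\mathrm{Ent}_\pi f\int_0^Tt^{-\alpha}\,dt+C\lambda_0^{-1/2}\,\mathcal I(f)\int_0^Tt^{\alpha/2-\kappa}\,dt .
$$

Both integrals are finite. Choose $\lambda_0$ so that the middle term is at most $\frac12\mathrm{Ent}_\pi f$. ∎

Taking $\mu=\pi(\cdot\mid A)$ gives the isoperimetric form.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, every nonempty $A\subset\Omega$ satisfies*

$$
Q(A,A^c)\ge\frac1{C_*n}\,\pi(A)\log\frac1{\pi(A)}.
$$

This is optimal up to the constant. If $A$ fixes $r$ spins, then $Q(A,A^c)\le r\pi(A)/n$ and $\log(1/\pi(A))\ge cr$. In particular, the conductance of $P$ has order $1/n$.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, the output of Algorithm 1 satisfies, for every base law,*

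$$
\mathrm{KL}(\mu_N\|\pi)\le Cn\Big(1+\frac1{8C_*n}\Big)^{-N}+8C_*n\eta .
$$

*In particular, if $\eta\le\delta/(16C_*n)$ with $0<\delta\le\frac12$, then relative entropy $\delta$ is reached with $N=O(n\log(n/\delta))$ single-spin layers, even at $\beta=\beta_c$.*

*Proof.* Write $k_\ell=\mathrm{KL}(\mu_\ell\|\pi)$. Lemma 3.1, condition (3.2) and Theorem 4.1 give

$$
k_{\ell-1}-k_\ell\ge\tfrac18\mathcal R(\mu_\ell)-\eta\ge\frac{k_\ell}{8C_*n}-\eta .
$$

Iterate this, starting from $k_0\le\log(1/\min\pi)\le Cn$. ∎

### 4.5 Comparison with Other Objectives

**Proposition 4.1.** *Let $\Lambda$ be a box of large side $L$, and let $h=0$.*

1. *At $\beta_c$, the relaxation time of $P$ is at least $cLn$ steps. Moreover, some $\mu$ has $\|\mu-\pi\|_{\rm TV}\ge\frac14$ and $n\|\mu P-\mu\|_{\rm TV}\le C/L$.*
2. *Let $\beta\le\beta_c$, and take any positive definite kernel on pairs of states that is bounded by one. Some $\mu$ has $\mathrm{KL}(\mu\|\pi)\ge cn$, while the squared MMD between the laws of $(X,X')$ and $(X',X)$ is at most $4e^{-cn}$.*
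3. *For each $\beta>\beta_c$, the best constant in (1.1) is at least $\exp(c_\beta L^{d-1})$, with $c_\beta>0$.*

*Proof.* Write $\mathsf m=\sum_i\sigma_i$.

(1) Apply (2.5) to concentric boxes of radii up to $L/4$ around each site in the middle of $\Lambda$. Summing gives $\mathrm{Var}_\pi(\mathsf m)\ge cLn$. The Dirichlet form of $\mathsf m$ is at most $2$, so the spectral gap $\lambda$ is at most $C/(Ln)$.

Take a corresponding eigenfunction with $\varphi(x_0)=\|\varphi\|_\infty=1$. Put $N=\lceil1/(2\lambda)\rceil$ and $\mu=N^{-1}\sum_{s=0}^{N-1}P^s(x_0,\cdot)$. Then $\mu(\varphi)\ge\frac12$ and $\pi(\varphi)=0$, while $\|\mu P-\mu\|_{\rm TV}\le1/N\le2\lambda$.

(2) Single-site conditional probabilities are bounded away from one, so $\max\pi\le e^{-3cn}$ for some $c>0$. Let $\mu$ be the empirical measure of $N=\lceil e^{cn}\rceil$ independent samples from $\pi$. Then $\mathrm{KL}(\mu\|\pi)\ge-\log\pi(\mathrm{supp}\,\mu)\ge cn$.

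The difference of the two kernel embeddings is an average of $N$ independent vectors of norm at most $2$. They have mean zero by detailed balance. The expected squared MMD is therefore at most $4/N$, and some realization attains this bound.

(3) For $\beta>\beta_c$, surface-order large deviations [7, 25] give $\pi(|\mathsf m|\le2)\le\exp(-c_\beta L^{d-1})$. The measure $\mu=\pi(\cdot\mid\mathsf m>0)$ has $\mathrm{KL}(\mu\|\pi)\ge\log2$ and $\mathcal R(\mu)\le3\pi(|\mathsf m|\le2)$. The claim follows after decreasing $c_\beta$. ∎

## 5 Numerical Verification of the Bubble Condition

Let $\widehat D_d(p)=d^{-1}\sum_i\cos p_i$ and $\widehat C_d=(1-\widehat D_d)^{-1}\ge\frac12$. Integrals without limits are averages over $[-\pi,\pi]^d$. We use four published facts.

- The infrared bound [15] states that $0\le\widehat G_\beta\le\widehat C_d/(2d\beta)$ for $\beta<\beta_c$. Here $\widehat G_\beta$ is the Fourier transform of $G_{\beta,\mathbb Z^d}(0,\cdot)$.
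- Fisher's bound [14] states that $\tanh\beta_c\ge1/\mathsf s_d$, where $\mathsf s_d\le2d-1$ is the connective constant of self-avoiding walk.
- The rigorous enumeration bound $\mathsf s_5\le8.8602$ holds [24, 26].
- The simple random walk integrals in five dimensions are

$$
\int\widehat C_5=\int_0^\infty e^{-t}I_0(t/5)^5\,dt=1.1563\ldots,\qquad\int\widehat C_5^{\,2}=\int_0^\infty t\,e^{-t}I_0(t/5)^5\,dt=1.9349\ldots,
$$

where $I_0$ is the modified Bessel function; see [16] for their rigorous evaluation. We need only that the first exceeds $1.156$ and the second is below $1.936$.

**Proposition 5.1.** *For every $d\ge5$, $B<3/2$.*

*Proof.* Put $\Theta_d=\int\widehat C_d(\widehat C_d-\frac12)$ and $b=1/(2d\beta)$. Since $\int\widehat G_\beta=1$, two uses of the infrared bound give

$$
\int\widehat G_\beta^{\,2}\le b\int\widehat G_\beta\widehat C_d=\frac b2+b\int\widehat G_\beta\Big(\widehat C_d-\frac12\Big)\le\frac b2+b^2\Theta_d .
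$$

Let $\beta\uparrow\beta_c$. Parseval's identity and monotone convergence yield

$$
B\le\frac{b_c}2+b_c^2\,\Theta_d,\qquad b_c=\frac1{2d\beta_c}. \tag{5.1}
$$

*Dimension five.* Here $\beta_c\ge\mathrm{artanh}(1/8.8602)>0.113343$, so $b_c<0.8823$. Also $\Theta_5<1.358$. By (5.1), $B<1.4983$.

*Dimensions $d\ge6$.* Expanding $\widehat C_d$ in powers of $\widehat D_d$, whose odd moments vanish, gives

$$
\Theta_d=\frac12+\sum_{r=2,4,\dots}\Big(r+\frac12\Big)\int\widehat D_d^{\,r}.
$$

We compare each term with dimension five. The variables $\cos p_1,\dots,\cos p_d$ are independent, identically distributed and symmetric. For a function $g$ of five variables, let $\mathcal Tg$ be the average of $\frac12(g(x)-g(-x))$ over all ordered five-tuples $x$ of these variables with distinct indices.

The operator $\mathcal T$ has norm at most $1$ on $L^\infty$. It has norm at most $\sqrt{5/d}$ on $L^2$, by Hoeffding's variance bound for $U$-statistics [18]. By Riesz–Thorin interpolation, its norm on $L^r$ is at most $(5/d)^{1/r}$. Applying this to the mean of five variables gives $\int\widehat D_d^{\,r}\le\frac5d\int\widehat D_5^{\,r}$ for even $r\ge2$.

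With $x=1/(2d)\le1/12$, we conclude that $\Theta_d\le\frac12+8.58x$. Fisher's bound gives $b_c\le1-x$. By (5.1),

$$
B\le\tfrac12(1-x)+\big(\tfrac12+8.58x\big)(1-x)^2 .
$$

The right side increases on $[0,1/12]$ and is below $1.48$ at $x=1/12$. ∎

## 6 Conclusion

In dimensions five and higher, the total variation violation of detailed balance controls the relative entropy to the Ising measure uniformly up to the critical point. The stationarity defect does not, and neither does an MMD with a bounded kernel. In geometric terms, the critical measure has the edge expansion of independent spins, so its slow local dynamics is not caused by a bottleneck. A discriminator for the arrow of time can use this expansion to reach equilibrium in logarithmically many sweeps.

Several questions remain open. Theorem 4.2 does not bound the network size, sample size or optimization time needed to achieve (3.2), and an unrestricted gate is an exponentially large table. Our proof does not treat periodic boundary conditions. It also uses the bubble bound essentially, so dimensions three and four would require a different argument.
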